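# Static Feedback Nearly Matches Every Robustly Assignable Input-to-State Gain: A Region-Dependent Lyapunov Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which input-to-state gains can feedback impose on a given nonlinear system, and does the controller need memory? We answer both questions for finite-dimensional systems whose disturbance acts in every state direction, as it does when it includes an additive model error. If causal controllers with arbitrary memory achieve a gain in the peak and asymptotic sense, with controls bounded on bounded data, then every strictly larger gain is achieved by a static state feedback. The feedback may be discontinuous and is understood in the sample-and-hold sense. Up to this arbitrarily small loss, the achievable gains are exactly those of region-dependent control Lyapunov functions, whose disturbance thresholds need not be monotone. Monotone thresholds characterize the gains of $\mathcal{KL}$ estimates, which can be worse by any factor. For a compact control set and an additive model error, the asymptotic estimate from the origin alone suffices. An example shows that a local and a non-local gain, achieved by different feedback laws, cannot always be united by any controller.

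## 1 Introduction

Input-to-state stability (ISS) [1] measures the effect of a disturbance by a nonlinear gain, and the small gain theorems [2, 3] turn such gains into stability of interconnections. Design by this method consists in giving a subsystem a prescribed gain. Recursive procedures do this for triangular systems (see [2] and the survey [4]). For a general system, only some gains can be reached.

Stein Shiromoto, Andrieu and Prieur [5, 6] observed that the disturbance which a Lyapunov function tolerates need not grow with its level, so that a system has different gains in different regions. They pointed out the difficulty of finding suitable gains, and proposed using region-dependent gains to design feedback under gain constraints. Their conditions are sufficient, and concern a given Lyapunov function.

Exact results exist in neighboring settings. For linear systems, static nonlinear state feedback rejects persistent disturbances as well as dynamic feedback [7, 8]. Nonlinear systems are treated in [9] by an invariant set for a fixed disturbance bound, and in [10] by dynamic programming on an augmented state. Asymptotic controllability yields a stabilizing static feedback [11], and ISS with respect to actuator errors for control-affine systems [12], but with no prescribed gain. For systems without control, Grüne [13] gives a converse Lyapunov theorem preserving the gain of a fading-memory estimate. An asymptotic gain together with stability implies ISS, with a possibly larger gain [14], while for linear systems the optimal gains agree [15].

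A nonlinear gain imposes one constraint for each disturbance amplitude, and the controller does not know the amplitude in advance. One might therefore expect adaptation to help. We prove that it does not, up to an arbitrarily small increase of the gain, when the disturbance acts in every state direction (Theorem 1). The same theorem shows that the non-monotone thresholds noticed in [5] are what a necessary and sufficient Lyapunov condition requires. Theorem 2 removes every hypothesis on the transient when the control set is compact and the model error is additive.

The proofs draw on several earlier ideas. An asymptotic gain says that the highest level reached infinitely often is reached by the disturbance. This is the winning condition of a parity game, and our main recursion is modeled on the proofs that such games have memoryless strategies [16, 17]. Invariance through normals comes from differential games [18] and from [11]. Ordered families of regions come from patchy feedback [19]. Spending a robustness margin to obtain finiteness is familiar from symbolic control [20]. No theorem from these works is needed below.

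Section 2 formulates the problem. Section 3 states the results, Section 4 illustrates them, and Section 5 proves them. Section 6 concludes, and Section 7 proves two auxiliary lemmas.

**Notation.** The classes $\mathcal K_\infty$ and $\mathcal{KL}$ have their usual meaning. Signals are measurable functions defined everywhere on $\mathbb R_{\ge0}$, with $\|y\|_\infty=\sup_t|y(t)|$ and $\|y\|_a=\limsup_{t\to\infty}|y(t)|$. The closed ball is $\mathbb B(x,s)$, and $N_\eta(I)=\{x:\operatorname{dist}(x,I)\le\eta\}$. A vector $p$ is a *normal* to a compact set $I$ at $y\in I$ if $\langle p,y'-y\rangle\le c|y'-y|^2$ for some $c>0$ and all $y'\in I$. If $y$ is a nearest point of $I$ to $z$, then $z-y$ is a normal at $y$.

## 2 Background and problem statement

**System under consideration.** Let

$$\dot x=f(x,u,w),\qquad x(0)=x_0,\tag{1}$$

where $x\in\mathbb R^n$, the disturbance $w$ lies in $\mathbb R^{n_w}$, and the control $u$ lies in a nonempty closed subset $U$ of a Euclidean space. The map $f$ is continuous, and locally Lipschitz in $x$ uniformly for $(u,w)$ in compact sets.

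The state is measured by a fixed continuous, proper, positive definite function $\omega$, for instance $\omega(x)=|x|$. A *gain* is a continuous, proper, positive definite function $\gamma$ of $w$, for instance a $\mathcal K_\infty$ function of $|w|$. We write $\hat\gamma>\gamma$ if $\hat\gamma(w)>\gamma(w)$ for all $w\ne0$.

**Definition 1.** A *causal controller of range $R$* associates with each pair $(x_0,w)$ satisfying $|x_0|,\|w\|_\infty\le R$ a locally bounded control $u$ for which the solution of (1) exists on $\mathbb R_{\ge0}$. It must be of one of two types, where $u,u'$ denote its responses to $w,w'$ from the same initial state and $T\ge0$ is arbitrary.

- (C1) Its controls are right-continuous, and $w=w'$ on $[0,T)$ implies $u=u'$ on $[0,T]$.
- (C2) The dynamics have the form $f_1(x,u)+f_2(x,w)$, and $w=w'$ on $[0,T)$ implies $u=u'$ almost everywhere on $[0,T)$.

Type (C1) allows dynamic, time-varying, adaptive and hybrid laws with unlimited memory. Type (C2) even allows measurement of the current disturbance.

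**Definition 2.** A gain $\gamma$ is *assignable* if there are $\alpha\in\mathcal K_\infty$ and a nondecreasing function $\nu$ with the following property. For all $r,R>0$, some causal controller of range $R$ guarantees, with $c=\max\{\alpha(|x_0|),\|\gamma(w)\|_\infty\}$,

$$\omega(x(t))\le c+r,\qquad |u(t)|\le\nu(c)\tag{2}$$

for all $t\ge0$, and

$$\|\omega(x)\|_a\le\|\gamma(w)\|_a+r.\tag{3}$$

It is *uniformly assignable* if, in addition, each of these controllers has a $T>0$ such that (2) also holds for $t\ge T$ with $c=\sup_{[t-T,t]}\gamma(w)$.

A single controller that works with $r=0$ for all data is a special case. The bounds on $\omega(x)$ are then the peak and asymptotic estimates used in the small gain theorem of [3].

A *static feedback* is a locally bounded map $\varphi:\mathbb R^n\to U$. As in [11], a *$\delta$-sampled solution* uses $u=\varphi(x(t_i))$ on $[t_i,t_{i+1})$, where $t_0=0$, $0<t_{i+1}-t_i\le\delta$ and $t_i\to\infty$.

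**Definition 3.** A static feedback *assigns* $\gamma$ if there are $\alpha,\sigma\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$ with the following property. For all $r,R>0$ there is $\delta>0$ such that every $\delta$-sampled solution with $|x_0|,\|w\|_\infty\le R$ exists on $\mathbb R_{\ge0}$ and satisfies the first inequality of (2), inequality (3), and the ISS estimate

$$\omega(x(t))\le\max\{\beta(|x_0|,t),\ \sigma(\|\gamma(w)\|_\infty)\}+r.\tag{4}$$

It assigns $\gamma$ *uniformly* if $\sigma$ can be taken to be the identity.

**Problem statement.** We address two questions.

- *Optimal gains.* Is there a Lyapunov condition that captures all assignable gains?
- *Memory.* Can a static feedback assign them?

The usual route is to build a Lyapunov function for the closed loop and minimize it over the controller state. The next example shows that an ordinary ISS-Lyapunov function may already lose most of the gain.

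**Example 1.** Consider the system without control

$$\dot x=-\rho(x)+w,\qquad \rho(x)=x\big((x-1)^2+\mu\big),\qquad \omega(x)=|\rho(x)|,$$

where $\mu>0$. For $\mu=1/4$, these are the dynamics of the $x$-subsystem in [5, Example 1].

Let $c>\|w\|_a$. The set $\{|\rho|\ge c\}$ is a finite union of closed intervals. At large times, the state moves toward the origin in each of them, at a speed bounded away from zero. It therefore leaves each interval and cannot return. Hence $\|\omega(x)\|_a\le\|w\|_a$.

On the other hand, $x=1$ is an equilibrium for $w=\mu$. Hold it for any length of time and then set $w=0$. The state passes through $1/2$, where $\omega>1/8$. Every uniformly assignable gain, and every gain in a $\mathcal{KL}$ estimate, thus satisfies $\gamma(\mu)\ge1/8$.

## 3 Assumptions and main results

### 3.1 A region-dependent condition

**Definition 4.** Let $V_j:\mathbb R^n\to\mathbb R_{\ge0}$ be $\mathcal C^1$ functions and let $\rho_j>0$, for $j\in\mathbb Z$. Set

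$$P_j=\{V_j\le1\},\qquad \Omega_l=\{0\}\cup\bigcup_{j<l}\{V_j<1\}.$$

This family is a *region-dependent control Lyapunov function* (RCLF) *with gain $\gamma$* if the following hold.

- (R1) The regions $P_j$ are nonempty compact subsets of $\mathbb R^n\setminus\{0\}$, and $\bigcup_l\Omega_l=\mathbb R^n$. Moreover, $\rho_j\to0$ as $j\to-\infty$, and $\min_{P_j}|x|\to\infty$ as $j\to\infty$.
- (R2) $\omega\le\rho_j$ on $P_j$.
- (R3) For all $j\le l$ and $x\in P_j\setminus\Omega_l$, there is $u\in U$ such that
$$\rho_l\ge\gamma(w)\ \Rightarrow\ \langle\nabla V_j(x),f(x,u,w)\rangle<0.$$
For $j\le0$, these controls can be taken in a fixed bounded set.

The RCLF is *monotone* if the thresholds $\rho_j$ are nondecreasing in $j$.

For $j=l$, (R3) is an ISS-Lyapunov inequality on one region. For $j<l$, it says that disturbances up to $\rho_l$ cannot push the state out of $\Omega_l$. The sequence $(\rho_j)$ plays the role of the non-monotone function $\rho$ in Example 1.

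**Proposition 1.** *If (1) has an RCLF with gain $\gamma$, then a static feedback assigns $\gamma$. This feedback takes finitely many values on each compact subset of $\mathbb R^n\setminus\{0\}$. If the RCLF is monotone, the feedback assigns $\gamma$ uniformly.*

### 3.2 Assumption on the disturbance

**Assumption 1.** For every $(x,u)$, the map $w\mapsto f(x,u,w)$ is open.

The main case is

$$f(x,u,w)=f_0(x,u,d)+\chi(x)e,\qquad w=(d,e),\quad e\in\mathbb R^n,\tag{5}$$

with $\chi$ positive and locally Lipschitz. The disturbance $d$ may enter in any way, or be absent. One may take $\gamma(w)=\max\{\gamma_0(|d|),\zeta(|e|)\}$, with $\chi$ as small and $\zeta\in\mathcal K_\infty$ as large as desired. The assumption then only asks that the given controllers tolerate a model error.

**Proposition 2.** *Under Assumption 1, let $\gamma$ be assignable and let $\hat\gamma>\gamma$ be a gain. Then (1) has an RCLF with gain $\hat\gamma$, of the form $V_j(x)=|x-q_j|^2/\varepsilon_j^2$. If $\gamma$ is uniformly assignable, the RCLF can be taken monotone.*

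### 3.3 Main results

**Theorem 1.** *Under Assumption 1, the following are equivalent for every gain $\gamma$.*

- *(a) Every gain $\hat\gamma>\gamma$ is assignable.*
- *(b) For every gain $\hat\gamma>\gamma$, there is an RCLF with gain $\hat\gamma$.*
- *(c) Every gain $\hat\gamma>\gamma$ is assigned by a static feedback.*

*The equivalence also holds with "uniformly" in (a) and (c), and "monotone" in (b).*

When $U$ is a single point, this is a converse Lyapunov theorem that preserves the gain up to an arbitrarily small loss. The next result assumes neither stability nor any bound on the transient.

**Theorem 2.** *Let $U$ be compact and let $f$ have the form (5). Suppose that, for all $r,R>0$, some causal controller, which need only be defined for $x_0=0$, guarantees (3) whenever $x_0=0$ and $\|w\|_\infty\le R$. Then every gain $\hat\gamma>\gamma$ is the gain of an RCLF and is assigned by a static feedback.*

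## 4 Illustration

**Example 2** (Example 1 revisited). By Theorem 2, the system has an RCLF with gain $c|w|$ for every $c>1$. A monotone RCLF with this gain requires $c\ge1/(8\mu)$. So does an ordinary ISS-Lyapunov function, since it yields a $\mathcal{KL}$ estimate. As $\mu\to0$, non-monotone thresholds improve the certified gain by an unbounded factor.

**Example 3** (local and non-local gains that cannot be united). Let $U=[-1,1]$ and

$$\dot x_1=-x_1+d+e_1,\qquad \dot x_2=-x_2+ud+e_2,$$

$$\omega(x)=\min\{x_1^2+|x_2-x_1|,\ |x_1|+|x_2+x_1|\}.$$

Call $\gamma_0\in\mathcal K_\infty$ *feasible* if $\max\{\gamma_0(|d|),\zeta(|e|)\}$ is assignable for some $\zeta\in\mathcal K_\infty$.

Write $D=\|d\|_a$ and $E=\|e\|_a$. The control $u\equiv1$ gives $\|\omega(x)\|_a\le(D+E)^2+2E$, and $u\equiv-1$ gives $\|\omega(x)\|_a\le D+3E$. For each $c>1$ and a suitable $\zeta$, these bounds are at most $\max\{cD^2,\zeta(E)\}$ and $\max\{cD,\zeta(E)\}$. By Theorems 2 and 1, both $cs^2$ and $cs$ are feasible for every $c>1$. The first is better for small disturbances, and the second for large ones.

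Let $g(s)=\min\{s,s^2\}$. Suppose that $cg$ is feasible for some $c<2$. Take $x_0=0$, $e=0$ and $d(t)=\min\{\lambda t,3\}$ with $\lambda>0$. Then $x_1$ increases to $3$, and $0\le d-x_1\le\lambda$. By causality and (2), $\omega(x(t))\le cg(d(t))+r$. For small $\lambda$ and $r$, it follows that

$$\omega(x)<2g(x_1)\qquad\text{while }x_1\in[1/2,2].$$

At $x_1=1/2$ this forces $x_2>0$, and at $x_1=2$ it forces $x_2<0$. At some intermediate time $x_2=0$, where $\omega(x)=g(x_1)+x_1\ge2g(x_1)$. This is a contradiction. Thus no causal controller combines the two gains with a loss smaller than a factor of two.

## 5 Proofs

### 5.1 Proof of Proposition 1

We define the feedback, identify regions that are crossed in only one direction, and derive the estimates.

*First part.* By (R1) and (R2), the regions shrink to the origin as $j\to-\infty$, and $\rho_j\to\infty$ as $j\to\infty$. The set $\bigcup_{j\ge l}P_j$ is closed and misses the origin, so $\Omega_l$ is an open neighborhood of the origin. Put $j(x)=\min\{j:x\in P_j\}$ and $j(0)=-\infty$. Then $x\in\Omega_l$ implies $j(x)<l$.

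Fix $j$ and a point $y$ of the compact set $P_j\setminus\Omega_j$. The integers $l\ge j$ with $y\notin\Omega_l$ form a finite interval $\{j,\dots,l_y\}$. Let $u_y$ be given by (R3) for the largest threshold in this interval. By continuity, the inequality in (R3) holds with a uniform negative bound on a ball $\mathbb B(y,2s_y)\subset\Omega_{l_y+1}$.

Cover $P_j\setminus\Omega_j$ by finitely many balls $\mathbb B(y,s_y)$. If $j(x)=j$, set $\varphi(x)=u_y$ for the first of these balls that contains $x$. Choose $\varphi(0)\in U$ arbitrarily. This feedback is locally bounded and has the stated finiteness property.

By construction, there are $s_j,\lambda_j>0$ such that, whenever $j(x)=j\le l$, either $\mathbb B(x,s_j)\subset\Omega_l$, or

$$|x'-x|\le s_j,\ \ \gamma(w)\le\rho_l\ \Rightarrow\ \langle\nabla V_j(x'),f(x',\varphi(x),w)\rangle\le-\lambda_j.\tag{6}$$

For $l=j$, the second alternative holds because $x\notin\Omega_j$.

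*Second part.* Fix $r,R$. Choose $j_-\le l_-\le l_+$ such that:

- $\rho_j\le r/2$ for all $j\le l_-$;
- $\mathbb B(0,R)\subset\Omega_{l_+}$ and $\rho_{l_+}\ge\max_{|w|\le R}\gamma(w)$;
- the closure of $\{x:j(x)<j_-\}$ lies in $\Omega_{l_-}$.

The set $\{x:j(x)\le l_+\}$ is bounded. Hence, for small $\delta$, the following hold on every sampling interval starting at a point $x$ of this set. The solution exists, and $\omega$ varies by at most $r/2$. The solution stays in $\Omega_{l_-}$ if $j(x)<j_-$, and in $\mathbb B(x,s_{j(x)})$ otherwise.

Write $j_i=j(x(t_i))$. Call $l\in[l_-,l_+]$ a *gate* from a given sampling time if $\gamma(w(t))\le\rho_l$ from that time on. For a gate, the two alternatives above give

$$j_i<l\ \Rightarrow\ j_{i+1}<l,\qquad\quad j_i=l\ \Rightarrow\ j_{i+1}\le l.\tag{7}$$

The intervals with $j_i=l$ are therefore consecutive. By (6), $V_l$ decreases on them at rate at least $\lambda_l$, so their total length is at most $1/\lambda_l$. Since $l_+$ is a gate from time $0$, all $j_i$ are below $l_+$, and the solution exists for all time.

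*Third part.* It suffices to bound $\omega(x(t_i))$, with slack $r/2$. Put $b=\|\gamma(w)\|_\infty$, $\bar\rho_l=\max_{j\le l}\rho_j$, $\bar\rho_{-\infty}=0$ and $J(s)=\max_{|x|\le s}j(x)$. Note that $J(s)\to-\infty$ as $s\to0$.

If $j_i>\max\{j_0,l_-\}$, then by (7) $j_i$ is not a gate from time $0$, so $\omega(x(t_i))\le\rho_{j_i}<b$. Otherwise, $\omega(x(t_i))\le\max\{\bar\rho_{J(|x_0|)},r/2\}$. This proves the first inequality of (2), for any $\alpha\in\mathcal K_\infty$ with $\alpha(s)\ge\bar\rho_{J(s)}$.

Let $b'>\|\gamma(w)\|_a$. The finitely many $l\in[l_-,l_+]$ with $\rho_l\ge b'$ are gates from some time on, so they eventually stop occurring among the $j_i$. Afterwards $\omega(x(t_i))\le\max\{b',r/2\}$. This proves (3).

For (4), define, with $\sup\emptyset=0$,

$$\sigma_0(b)=\sup\{\bar\rho_l:\rho_l<b\},\qquad \beta_0(s,t)=\sup\Big\{\bar\rho_j:\ j\le J(s),\ \sum_{l=j}^{J(s)}\lambda_l^{-1}\ge t\Big\}.$$

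Let $l^*$ be the largest element of $\{l_-\}\cup\{l:\rho_l<b\}$. If $j_i\le l^*$, then $\omega(x(t_i))\le\max\{\sigma_0(b),r/2\}$.

Suppose that $j_i>l^*$. Every index in $(l^*,l_+]$ is a gate from time $0$, so (7) gives $j_0\ge\dots\ge j_i$. Hence $t_{i+1}\le\sum_{l=j_i}^{j_0}\lambda_l^{-1}$, and $\omega(x(t_i))\le\beta_0(|x_0|,t)$ for all $t\le t_{i+1}$.

The function $\beta_0$ is nondecreasing in $s$ and nonincreasing in $t$. It tends to zero as $s\to0$ and as $t\to\infty$, so it has a $\mathcal{KL}$ majorant. The function $\sigma_0$ is finite, nondecreasing and tends to zero at zero, so it has a $\mathcal K_\infty$ majorant. In the monotone case, $\sigma_0(b)\le b$. ∎

### 5.2 Proof of Proposition 2

The first part extracts nested invariant sets from the controllers. The second and third parts fill the space between these sets with thin increments. The fourth part covers the increments by balls.

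*First part.* The function $g(s)=\max\{\gamma(w):\hat\gamma(w)\le s\}$ is upper semicontinuous, and $g(s)<s$ for $s>0$. Thus $s-g(s)$ has a positive lower bound on each compact subinterval of $(0,\infty)$. A sufficiently fine increasing sequence $(a_k)_{k\in\mathbb Z}$, with limits $0$ and $\infty$, therefore satisfies $g(a_{k+5})<a_k$. Set

$$L_k=\{\omega\le a_k\},\quad W_k=\{\gamma\le a_k\},\quad \hat W_k=\{\hat\gamma\le a_{k+5}\},\quad U_k=\{u\in U:|u|\le\nu(a_k)\}.$$

Then $\hat W_k\subset\operatorname{int}W_k$. For nonempty compact sets $C\subset U$ and $W\subset\mathbb R^{n_w}$, let

$$H_{C,W}(x,p)=\min_{u\in C}\max_{w\in W}\langle p,f(x,u,w)\rangle.$$

Call a nonempty compact set $I$ *$k$-invariant with controls in $C$* if $H_{C,W_k}(y,p)\le0$ for every normal $p$ at every $y\in I$. This property persists when $k$ decreases or $C$ grows.

For each $m\ge1$, choose a controller $\mathcal C_m$ as in Definition 2. Its range is to cover all data with $\alpha(|x_0|)\le a_m$ and $w$ valued in $W_m$. Its slack is to satisfy $r<a_{k+1}-a_k$ for all $|k|\le m$. For such data and $|k|\le m$, (3) gives

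$$w(t)\in W_k\text{ for all large }t\ \Rightarrow\ x(t)\in L_{k+1}\text{ for all large }t.\tag{8}$$

A *history* $h$ of $\mathcal C_m$ consists of such an $x_0$ and a $W_m$-valued disturbance on a finite interval $[0,T)$, possibly empty. By causality it determines an endpoint $x(h)=x(T)$. A *$k$-continuation* of $h$ appends a $W_k$-valued disturbance for a finite, possibly zero, duration.

A nonempty family $\mathcal S$ of histories is *$k$-closed with controls in $C$* if:

- its endpoints are bounded;
- it contains the $k$-continuations of its members;
- after any member, the control stays in $C$ when the disturbance stays in $W_k$.

Let $X(\mathcal S)$ be the closure of the set of its endpoints. By Lemma 1, $X(\mathcal S)$ is $k$-invariant with controls in $C$.

For $|k|\le m$, let $\mathcal S_k^m$ consist of the histories with $\alpha(|x_0|)\le a_k$ and $w$ valued in $W_k$. In the uniform case, let $T_m$ be the time that Definition 2 attaches to $\mathcal C_m$. In that case, also include all histories of length at least $T_m$ whose disturbance lies in $W_k$ during the last $T_m$ time units.

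By (2), $\mathcal S_k^m$ is $k$-closed with controls in $U_k$. The sets $Z_k^m=X(\mathcal S_k^m)$ increase with $k$, and

$$\{x:\alpha(|x|)\le a_k\}\subset Z_k^m\subset L_{k+1}.\tag{9}$$

The nonempty compact subsets of a compact set form a compact space in the Hausdorff metric. A diagonal argument thus gives a subsequence of indices $m$ along which $Z_k^m\to Z_k$ for every $k$. The limits are nested and satisfy (9). By Lemma 1, $Z_k$ is $k$-invariant with controls in $U_k$.

*Second part.* Fix a compact control set $C$ and a tolerance $\eta>0$. A *step of level $k$* from a set $Q$ to a set $Q'$ means that there is a $k$-invariant set $I$ with controls in $C$, called a *witness*, such that

$$I\subset Q\subset Q'\subset N_\eta(I),\qquad Q'\setminus Q\subset L_{k+4}.\tag{10}$$

Only the increment $Q'\setminus Q$ has to lie in $L_{k+4}$. This is what allows the levels to go down while the sets grow.

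**Claim.** *Let $-m\le\ell\le k\le m$. Let $\mathcal S$ be a $k$-closed family of histories of $\mathcal C_m$ and let $I$ be $k$-invariant, both with controls in $C$. Write $X=X(\mathcal S)$. If*

$$I\subset Q\subset N_\eta(I),\qquad L_{\ell+4}\subset Q,\qquad X\subset Q\cup L_{k+4},$$

*then finitely many steps with levels in $[\ell,k]$ lead from $Q$ to $Q\cup X$.*

We use induction on $k$. If $k=\ell$, then $X\subset Q$ and no step is needed. Let $k>\ell$. If $X\subset N_\eta(I)$, one step of level $k$ suffices.

Otherwise, some $h_0\in\mathcal S$ ends outside $N_\eta(I)$. We show that there is $h\in\mathcal S$ such that

$$\operatorname{dist}(x(h),I)\ge\eta/2,\quad\text{and every $k$-continuation of $h$ ends in }N_\eta(I)\cup L_{k+1}.\tag{11}$$

Suppose not, and let $M>0$ bound $|f|$ on $X\times C\times W_k$. Continue $h_0$ with $w=0$ for a time $\eta/(2M)$. The new endpoint is at distance at least $\eta/2$ from $I$. So a further $k$-continuation $h_1$ ends outside $N_\eta(I)\cup L_{k+1}$. Repeat the procedure from $h_1$. This produces a disturbance on $\mathbb R_{\ge0}$ that is eventually in $W_k$, while the state is outside $L_{k+1}$ at arbitrarily large times. That contradicts (8).

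Take $h$ as in (11). Let $\mathcal S'$ be the family of its $k$-continuations, and put $X'=X(\mathcal S')\subset X$. This set is $k$-invariant. One step of level $k$, with witness $I$, leads from $Q$ to

$$\tilde Q=Q\cup\big(X'\cap N_\eta(I)\big).$$

By (11), $X'\subset\tilde Q\cup L_{k+1}$. The induction hypothesis therefore applies at level $k-1$ to $\mathcal S'$, $I$ and $\tilde Q$. It leads from $\tilde Q$ to $Q\cup X'$.

Now replace $(I,Q)$ by $(I\cup X',Q\cup X')$. By Lemma 1, the hypotheses at level $k$ hold again, so the argument can be repeated. Each round puts its point $x(h)$ into $I$. The successive points $x(h)$ are thus pairwise at least $\eta/2$ apart, and they lie in the compact set $X$. After finitely many rounds $X\subset N_\eta(I)$, and a last step proves the Claim.

*Third part.* We establish the following property.

> **(H)** There are nested compact neighborhoods $Z_k$ of the origin, with every bounded set contained in one of them, and integers $\ell_k<k$, such that the following holds. For every choice of tolerances $\eta_k>0$, there are sets $Y_k$ with $Z_k\subset Y_k\subset L_{k+2}$, and finitely many steps lead from $Y_k$ to $Y_{k+1}$. These steps, called *block $k$*, have tolerance $\eta_k$, controls in $U_{k+1}$ and levels in $[\ell_k,k]$.

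Take $Z_k$ from the first part, and choose $\ell_k<k$ with $L_{\ell_k+4}\subset Z_k$. Given the tolerances, choose $m_k\ge\max\{|k|+1,|\ell_k|\}$ in the subsequence so that $X_{k+1}:=Z_{k+1}^{m_k}$ satisfies

$$Z_k^{m_k}\subset N_{\eta_k}(Z_k),\qquad Z_{k+1}\subset N_{\eta_k}(X_{k+1}),\qquad X_{k+1}\subset N_{\eta_i}(Z_i)\ \text{ for all }i>k.\tag{12}$$

The last condition is automatic once $L_{k+2}\subset Z_i$. Only finitely many conditions remain, and they hold for large $m_k$.

Put $Y_k=Z_k\cup\bigcup_{i\le k}X_i$. Then $Y_k\subset N_{\eta_k}(Z_k)\cap L_{k+1}$. The Claim, with $I=Z_k$, $Q=Y_k$ and $\mathcal S=\mathcal S_{k+1}^{m_k}$, leads to $Y_k\cup X_{k+1}$. One more step of level $k$, with witness $Z_k\cup X_{k+1}$, leads to $Y_{k+1}$. This proves (H).

In the uniform case, the use of the Claim can be replaced by steps that all have level $k$. Let $X[s]$ be the closure of the endpoints of the $k$-continuations, of duration at least $s$, of members of $\mathcal S_{k+1}^{m_k}$. These sets are $k$-invariant by Lemma 1, and they decrease with $s$. Moreover, $X[0]=X_{k+1}$ and $X[T_{m_k}]\subset Z_k^{m_k}$. If $M>0$ bounds $|f|$ on $L_{k+2}\times U_{k+1}\times W_k$, then

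$$X[s']\subset N_{M(s-s')}(X[s])\qquad(s'\le s).$$

By (12), a step with witness $Z_k$ leads from $Y_k$ to $Y_k\cup X[T_{m_k}]$. Now decrease $s$ to zero by amounts of at most $\eta_k/M$, using $Z_k\cup X[s]$ as the witness at $Y_k\cup X[s]$. This reaches $Y_k\cup X_{k+1}$.

*Fourth part.* We construct the RCLF, using only (H) and Assumption 1.

Let $b_k>0$ be the radius of the largest ball centered at the origin and contained in $Z_k$. Then $b_k\to\infty$ as $k\to\infty$. The nonempty compact sets

$$A_k=\{q\in L_{k+3}:|q|\ge b_k/2\}$$

form a locally finite family in $\mathbb R^n\setminus\{0\}$. Let $\theta_k\in(0,1]$ be a constant from Lemma 2 that is valid for $K=N_1(L_{k+3})$, $C=U_{k+1}$ and all pairs $(\hat W_i,W_i)$ with $\ell_k\le i\le k$. Put $\kappa_k=(\theta_k/13)^2$.

Choose a positive $\mathcal C^1$ function $\varepsilon$ on $\mathbb R^n\setminus\{0\}$ such that:

- $\varepsilon(q)\le|q|/10$;
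- $q\in L_{i+4}$ implies $\mathbb B(q,\varepsilon(q))\subset L_{i+5}$;
- if $q\in A_k$, then $\varepsilon(q)\le\kappa_k$, and $|\nabla\varepsilon|\le\kappa_k$ on $\mathbb B(q,|q|/2)$.

Locally, these requirements follow from finitely many positive upper bounds on $\varepsilon$ and $|\nabla\varepsilon|$. They are met by summing a locally finite smooth partition of unity with small positive coefficients.

Apply (H) with the tolerances

$$\eta_i=\min\Big\{\kappa_k\min_{A_k}\varepsilon\ :\ k\ge i,\ \ b_k\le4\max_{x\in L_{i+3}}|x|\Big\}.\tag{13}$$

The minimum is over a finite set of indices that includes $k=i$.

Every nonzero point lies in the increment $Q'\setminus Q$ of exactly one step, and the increments of block $k$ lie in $A_k$. In each nonempty increment of block $k$, choose a finite $\eta_k$-dense subset. List all chosen points in the order of the steps. The sets $Y_k$ are bounded neighborhoods of the origin that shrink to it and exhaust $\mathbb R^n$, so the list is a sequence $(q_j)_{j\in\mathbb Z}$. Define

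$$V_j(x)=|x-q_j|^2/\varepsilon(q_j)^2,\qquad \rho_j=a_{i+5},$$

where $i$ is the level of the step that produced $q_j$.

Since $\eta_k<\min_{A_k}\varepsilon$, each increment is covered by the open balls $\{V_j<1\}$ of its own points. In block $k$ we have $\rho_j\le a_{k+5}$ and $|q_j|\ge b_k$. Hence (R1) holds. Condition (R2) follows from (10) and the choice of $\varepsilon$. In the uniform case, all thresholds in block $k$ equal $a_{k+5}$, so they are monotone.

To check (R3), let $j\le l$ and $x\in P_j\setminus\Omega_l$. Suppose that $q_l$ comes from a step from $Q$ to $Q'$ in block $k$, with level $i$ and witness $I$. Write $q=q_j$, $\varepsilon=\varepsilon(q)$ and $\kappa=\kappa_k$.

Since $Z_k\subset Q\subset\Omega_l$, we have $|x|>b_k$. Also $q\in Q'\subset L_{k+3}$, so $q\in A_k$. We claim that

$$|x-q|\le\varepsilon,\qquad \operatorname{dist}(q,I)\le\kappa\varepsilon,\qquad \operatorname{dist}(x,I)\ge(1-4\kappa)\varepsilon.\tag{14}$$

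The first inequality says that $x\in P_j$. The second follows from (10) and (13).

For the third, let $y\in I$ with $|x-y|\le\varepsilon$. Then $|y-q|\le2\varepsilon$, so $|y|>b_k/4$. As $y\in Q$, it lies in the increment of an earlier step. By (13), that step has tolerance at most $\kappa\varepsilon$. Thus $|y-q_{j'}|\le\kappa\varepsilon$ for some $j'<l$. Then $|q_{j'}-q|\le3\varepsilon$, whence $\varepsilon(q_{j'})\ge(1-3\kappa)\varepsilon$. Since $x\notin\Omega_l$, we have $|x-q_{j'}|\ge\varepsilon(q_{j'})$. Therefore $|x-y|\ge(1-4\kappa)\varepsilon$, and (14) is proved.

Now let $z=(x+q)/2$, and let $y$ be a nearest point of $I$ to $z$. By (14), $|z-y|\le(\tfrac12+\kappa)\varepsilon$. The parallelogram law gives

$$|q-y|^2=2|z-y|^2+\tfrac12|x-q|^2-|x-y|^2\le10\kappa\varepsilon^2.$$

Put $p=x-q$ and $p'=2(z-y)$. The vector $p'$ is a normal to $I$ at $y$, and $|p|\ge(1-5\kappa)\varepsilon\ge\varepsilon/2$. Consequently,

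$$|p'-p|=2|q-y|\le13\sqrt\kappa\,|p|=\theta_k|p|,\qquad |x-y|\le2\varepsilon\le\theta_k.$$

Since $I$ is $i$-invariant, Lemma 2 gives $H_{U_{k+1},\hat W_i}(x,p)<0$. Here $\hat W_i=\{\hat\gamma\le\rho_l\}$, and $\nabla V_j(x)$ is a positive multiple of $p$. This is the implication in (R3).

Finally, for $j\le0$ the points $x$ are bounded. The inequality $b_k<|x|$ then bounds $k$ from above, so the controls lie in a fixed compact set. ∎

### 5.3 Proof of Theorem 1

For (a)⇒(b), apply Proposition 2 to the assignable gain $(\gamma+\hat\gamma)/2$. Proposition 1 gives (b)⇒(c). Both arguments cover the uniform case.

For (c)⇒(a), let $\varphi$ assign $\hat\gamma$, and assume without loss of generality that $r\le1$. Sampling with a small constant period $\delta\le1$ defines a causal controller of type (C1). It satisfies (2) and (3), with $\nu(c)=\sup\{|\varphi(x)|:\omega(x)\le c+1\}$.

In the uniform case, (2) bounds $|x|$ by some $R'\ge R$ that is independent of $\delta$. Decrease $\delta$ so that Definition 3 also applies with $(r/2,R')$. Choose $T\ge2$ with $\beta(R',T-2)\le r/2$. For $t\ge T$, set $w$ to zero after time $t$, and apply (4) from the first sampling time in $[t-T,t]$. This gives

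$$\omega(x(s))\le\sup_{[t-T,t]}\hat\gamma(w)+r\qquad\text{for }s\in[t-1,t].$$

The interval $[t-1,t]$ contains the last sampling time not after $t$, so both inequalities of (2) follow. ∎

### 5.4 Proof of Theorem 2

Assumption 1 holds by (5). By the fourth part of Section 5.2 and Proposition 1, it suffices to prove (H). Keep the levels $a_k$, put $U_k=U$, and choose the controllers $\mathcal C_m$ as before, allowing only $x_0=0$. Property (8) and the Claim remain valid, since they did not use (2).

*First part.* For $|k|\le m$, redefine $\mathcal S_k^m$ as the family of histories $h$ such that, for every $i\in[k,m]$, all $i$-continuations of $h$ end in $L_{i+1}$. These families increase with $k$. Each contains the $k$-continuations of its members and has its endpoints in $L_{k+1}$.

They are nonempty. Indeed, if $\mathcal S_{-m}^m$ were empty, every history would have an $i$-continuation ending outside $L_{i+1}$, for some $i\in[-m,m]$. Concatenate infinitely many such continuations, separated by unit intervals on which $w=0$. The largest $i$ used infinitely often then violates (8).

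Define $Z_k^m$ and the limits $Z_k$ as before. The sets $Z_k$ are nonempty, nested, $k$-invariant and contained in $L_{k+1}$. Hence they all contain the origin.

Every ball $\mathbb B(0,R)$ lies in $Z_k$ for large $k$. To see this, let $|x|\le R$ with $x\notin Z_k$. A nearest point $y\in Z_k$ has $|y|\le2R$, and $p=x-y$ is a normal there. Fix a constant $E$ such that $\chi E>|f_0(\cdot,u,0)|$ on $\mathbb B(0,2R)$ for all $u\in U$. For all $k$ beyond a bound depending only on $R$, the set $W_k$ contains $(0,Ep/|p|)$. Then $H_{U,W_k}(y,p)>0$, contrary to invariance.

*Second part.* We enlarge the sets $Z_k$ into neighborhoods of the origin. Take a smooth $\psi:\mathbb R^n\to[0,1]$, supported in the unit ball, with $\psi(0)=1$. For $0\le\tau\le1$, let

$$Z_k(\tau)=\{y+\psi(y)v:\ y\in Z_k,\ |v|\le\tau\}.$$

These compact sets increase with $k$ and $\tau$, and contain $\mathbb B(0,\tau)$. They satisfy $Z_k(\tau')\subset N_{\tau'-\tau}(Z_k(\tau))$ for $\tau'\ge\tau$.

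If $p$ is a normal to $Z_k(\tau)$ at $y+\psi(y)v$, Taylor's formula shows that $p+\langle p,v\rangle\nabla\psi(y)$ is a normal to $Z_k$ at $y$. Apply Lemma 2 to $W_{k-1}\subset\operatorname{int}W_k$. It gives $\bar\tau_k\in(0,1]$ such that $Z_k(\tau)$ is $(k-1)$-invariant for all $\tau\le\bar\tau_k$. After decreasing $\bar\tau_k$, these sets also lie in $L_{k+2}$.

For large $k$ we have $\mathbb B(0,2)\subset Z_k$, so $Z_k(\tau)=Z_k$ and we take $\bar\tau_k=1$. Thus $\tau_k=\min_{i\ge k}\bar\tau_i$ is positive and nondecreasing. The sets $\tilde Z_k=Z_k(\tau_k)$ are nested neighborhoods of the origin.

*Third part.* Choose $\ell_k<k$ with $L_{\ell_k+4}\subset\tilde Z_k$. Given the tolerances, choose $X_k$ as in (12), and put $Y_k=\tilde Z_k\cup\bigcup_{i\le k}X_i$.

The Claim at level $k-1$, with $I=\tilde Z_k$, leads from $Y_k$ to $Y_k\cup X_{k+1}$. A step with witness $\tilde Z_k\cup X_{k+1}$ adds $Z_{k+1}$. Then add the sets $Z_{k+1}(\tau)$, increasing $\tau$ to $\tau_{k+1}$ by amounts of at most $\eta_k$, with witnesses $\tilde Z_k\cup X_{k+1}\cup Z_{k+1}(\tau)$. These additional steps have level $k-1$, since their increments lie in $L_{k+3}$. They end at $Y_{k+1}$, so (H) holds for the sets $\tilde Z_k$. ∎

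## 6 Conclusion and perspectives

When the disturbance acts in every state direction, controller memory does not improve the input-to-state gains that can be approached by feedback. Region-dependent control Lyapunov functions describe these gains exactly, up to an arbitrarily small loss. Their thresholds can be taken monotone precisely when the gains can be assigned uniformly.

The results do not assert that the limiting gain is attained, or that the feedback can be chosen continuous. They concern full state measurement and a single proper output $\omega$. Output feedback, and several outputs with separate gain constraints, are not covered.

## 7 Auxiliary results

The terminology is that of Section 5.2. Each function $H_{C,W}$ is continuous, and positively homogeneous in $p$.

**Lemma 1.** *Fix $k$ and a compact control set $C$.*

1. *Finite unions and Hausdorff limits of $k$-invariant sets are $k$-invariant.*
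2. *If $\mathcal S$ is $k$-closed, then $X(\mathcal S)$ is $k$-invariant.*

*Proof.* Write $H=H_{C,W_k}$.

1. A normal to a union at $y$ is a normal to each member that contains $y$. This settles unions.

Let $I_m\to I$, and let $p$ be a normal to $I$ at $y$. For small $s>0$, $y$ is the unique nearest point of $I$ to $z=y+sp$. Nearest points $y_m\in I_m$ to $z$ therefore converge to $y$. Passing to the limit in $H(y_m,z-y_m)\le0$ gives $H(y,p)\le0$.

2. Let $p$ be a normal to $X=X(\mathcal S)$ at $y$, with constant $c$, and suppose that $H(y,p)>2b>0$. Let $M>0$ bound $|f|$ on $X\times C\times W_k$. Choose $s>0$ such that $cM^2s<b$ and $H(\cdot,p)>2b$ on $\mathbb B(y,2Ms)$. Take $h\in\mathcal S$ with $|x(h)-y|\le Ms$.

Consider the $k$-continuations $h'$ of $h$ whose duration $\tau$ is at most $s$ and which satisfy

$$\langle p,x(h')-x(h)\rangle\ge b\tau.$$

Order them by continuation. The union of a chain is the union of a countable subchain, so it is a history. It satisfies the inequality by causality and continuity of the state. Zorn's lemma gives a maximal element $h'$.

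Suppose that its duration is less than $s$. Note that $x(h')\in\mathbb B(y,2Ms)$. In case (C1), the control value $u^*\in C$ at the end of $h'$ is determined by $h'$. Choose $w^*\in W_k$ with $\langle p,f(x(h'),u^*,w^*)\rangle>2b$. In case (C2), choose $w^*\in W_k$ maximizing $\langle p,f_2(x(h'),\cdot)\rangle$, so that this inequality holds for every $u^*\in C$. By right-continuity in the first case and compactness of $C$ in the second, holding $w=w^*$ gives $\langle p,\dot x\rangle\ge b$ almost everywhere for a short time. This contradicts maximality.

Thus $h'$ has duration $s$. Since $x(h')\in X$,

$$bs+\langle p,x(h)-y\rangle\le\langle p,x(h')-y\rangle\le c\big(Ms+|x(h)-y|\big)^2.$$

Letting $x(h)\to y$ gives $b\le cM^2s$, a contradiction. ∎

**Lemma 2.** *Under Assumption 1, let $K$, $C$, $W$ and $\hat W\subset\operatorname{int}W$ be nonempty and compact. There is $\theta>0$ such that, for $x,y\in K$ and $p\ne0$,*

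$$|x-y|\le\theta,\quad |p'-p|\le\theta|p|,\quad H_{C,W}(y,p')\le0\quad\Rightarrow\quad H_{C,\hat W}(x,p)<0.$$

*Proof.* By homogeneity, assume that $|p|=1$. Let $u$ attain the minimum in $H_{C,W}(x,p)$. The maximum of $\langle p,f(x,u,\cdot)\rangle$ over $\hat W$ is attained at an interior point of $W$. By Assumption 1, some point of $W$ gives a larger value. Hence $H_{C,\hat W}(x,p)<H_{C,W}(x,p)$.

The difference has a positive minimum over $x\in K$ and $|p|=1$. The conclusion follows from the uniform continuity of $H_{C,W}$ on $K\times\mathbb B(0,2)$. ∎
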